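# k-Valued Grammars over Finite Branching Fragments of the Product-Free Non-Associative Lambek Calculus Are Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanazawa proved that $k$-valued classical categorial grammars have finite elasticity, and left open the case of other sets of universal rules. We give a logical sufficient condition. Let $\mathcal R$ be a finite set of rules, each having at least two premises and valid in the product-free non-associative Lambek calculus, with or without commutativity. Then $k$-valued $\mathcal R$-grammars, over a finite vocabulary and with an atomic sentence type, have finite elasticity and are learnable from structures and from strings. No bound is placed on the order, arity or size of the lexical types. The full calculus is known to be unlearnable from strings, and we show that the result also fails if unary rules or associativity are admitted.

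## 1 Introduction

A lexicalized formalism divides a grammar into a fixed set of universal rules and a lexicon, and only the lexicon has to be inferred from data. In this article we ask what the rules must satisfy for this inference to be possible in Gold's model of identification in the limit [9].

The reference result concerns classical categorial grammars, or AB grammars, whose only rules are forward and backward application. Building on the unification algorithm of Buszkowski and Penn [4], Kanazawa [10] proved that AB grammars with at most $k$ types per word have finite elasticity, and so are learnable from strings. He also considered general combinatory grammars, where the rules are arbitrary, and left open which of them have finite elasticity. Costa Florêncio [5] gave a sufficient condition by reduction to AB grammars through a finite-valued relation. Moreau [14] gave another, which requires all argument types to be atomic, and asked whether this restriction on types can be relaxed.

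A natural source of further rules is the Lambek calculus, but here the results on strings are largely negative. Rigid grammars are unlearnable from strings in the associative calculus L [7], and even in the product-free non-associative calculus NL [13], as Béchet and Foret showed [1]. Their positive results for NL [2] require structured examples or a bound on arity.

We prove that **every finite set of branching rules valid in product-free NL has finite elasticity**, where a rule is branching if it has at least two premises (Theorem 1). The lexical types are unrestricted. The theorem also allows commutativity, several families of slashes, and atomic types with features. Kanazawa's theorem is the case of the two application rules, and we use it in the proof.

The condition can be checked on each rule separately, and any two rule sets that satisfy it can be combined. Rules may inspect types to any fixed depth, erase variables or introduce new ones. The condition does not subsume Moreau's, which admits composition on flat types.

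Section 2 fixes the framework and section 3 proves the theorem. Section 4 gives examples and shows that none of the three hypotheses on the rules (finiteness, branching, non-associativity) can simply be dropped.

## 2 General Combinatory Grammars

We use the framework of [10, 14].

**Definition 1 (Types).** Let $S$ be a finite set of operators. *Types* are $S$-terms over a countable set of variables, called primitive types. Some binary operators, among them $/$ and $\backslash$, are designated as *slashes*, each with a result position and an argument position. We write $R|A$ for a type built by any slash from the result $R$ and the argument $A$, such as $R/A$ or $A\backslash R$, and put $\mathrm{res}(R|A)=R$. Such types are *complex*, and all others are *atomic*. The sentence type $s$ is a fixed atomic type without variables.

Thus $np(sg)$ is atomic. Different occurrences of $|$ may stand for different slashes.

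**Definition 2 (Rules and grammars).** A *universal rule* is an expression $A_1,\dots,A_n\to A_0$ made of $S$-terms. It is *branching* if $n\ge2$. Given a set $\mathcal R$ of rules and a finite vocabulary $\Sigma$, an *$\mathcal R$-grammar* assigns finitely many types to each word. It is *$k$-valued* if no word has more than $k$ types, and *rigid* if it is $1$-valued.

**Definition 3 (Structures and languages).** An *$\mathcal R$-structure* is a finite ordered tree whose leaves are labelled by words, and whose nodes with $n$ daughters are labelled by rules with $n$ premises. A *derivation* of it in $G$ gives a type to every node so that:

- each leaf has a type that $G$ assigns to its word;
- each inner node, together with its daughters, is an instance of its rule;
- the root has type $s$.

The structures having a derivation form $SL(G)$, and their yields form $L(G)$.

**Example 1.** AB grammars use the rules FA: $A/B,\ B\to A$ and BA: $B,\ B\backslash A\to A$.

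Applying a substitution to the lexicon can only enlarge $SL(G)$. If $\mathcal R$ is finite and branching, a string is the yield of finitely many structures, so membership in $SL(G)$ and in $L(G)$ is decidable by unification.

## 3 k-Valued Grammars with Finitely Many Branching Non-Associative Rules Are Learnable

The proof is by contradiction. Infinite elasticity produces a limit lexicon, with possibly infinite types, whose derivations cannot be built from finitely many types. We compare these derivations with those of a single AB grammar. The comparison has a uniformly bounded cost, and we deduce that each word takes a bounded number of arguments. This forces the derivations to be built from finitely many types after all.

### 3.1 Gold's Model and Finite Elasticity

A learner identifies a language if, on every enumeration of it, its guesses stabilize on a grammar for it. A class is *learnable* if one learner identifies all its nonempty members. A class that contains a strictly increasing infinite sequence of languages and their union has a *limit point*, and is not learnable (see [10]).

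A class has *infinite elasticity* if there are objects $a_0,a_1,\dots$ and languages $L_1,L_2,\dots$ in the class such that $L_n$ contains $a_0,\dots,a_{n-1}$ but not $a_n$. Otherwise it has *finite elasticity*. We use three known results.

- **(W)** An indexed family of uniformly decidable languages with finite elasticity has a computable learner [17, 15].
- **(K1)** The structure languages of rigid AB grammars over a finite vocabulary have finite elasticity [10].
- **(K2)** Let $\rho\subseteq U_1\times U_2$ relate each element of $U_1$ to finitely many elements of $U_2$. If a class $\mathcal L$ over $U_2$ has finite elasticity, so has $\{\rho^{-1}(L):L\in\mathcal L\}$ [10].

### 3.2 Non-Associative Rules

In the commutative non-associative calculus NLP, antecedents are nonempty unordered binary trees of types. The axioms are $A\vdash A$, and the inferences are

$$\frac{\Gamma\vdash A\qquad \Delta[R]\vdash C}{\Delta[(R|A,\ \Gamma)]\vdash C}\qquad\qquad\frac{(\Gamma,\ A)\vdash R}{\Gamma\vdash R|A}.$$

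NL is the subsystem in which trees are ordered and the directions of $/$ and $\backslash$ are respected.

**Definition 4 (Non-associative rule).** A rule $A_1,\dots,A_n\to A_0$ is *non-associative* if $\Gamma\vdash A_0$ is derivable in NLP for some tree $\Gamma$ whose leaves are $A_1,\dots,A_n$.

This is decidable by proof search. We now break such rules into elementary operations.

A *position* in a type is a path from the root through slashes only, and its *depth* is its length. It is *positive* if it enters an argument an even number of times, and *negative* otherwise.

**Definition 5 (Steps and chains).** A *step* changes the subtype at one position. There are three kinds:

- a *flip* changes the slash of $R|A$, keeping the result and the argument;
- an *expansion* replaces $Z$ by $Y|(Y|Z)$;
- a *contraction* replaces $Y|(Y|Z)$ by $Z$.

In the last two cases $Y$ is the *target*. Flips, expansions at positive positions and contractions at negative positions are *proper*. A step at depth $d$ has *cost* $3^d$.

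A *chain* is a finite, possibly empty, sequence of steps, and its cost is the sum of their costs. We write $A\le_x B$ if a chain of proper steps of cost at most $x$ leads from $A$ to $B$, omitting $x$ when it is irrelevant. Given a finite set $E$ of types, $A\sqsubseteq_x B$ has the same meaning, except that improper steps are allowed when their targets lie in $E$. We write $A\approx B$ if any chain leads from $A$ to $B$.

Both $\le$ and $\sqsubseteq$ are monotone in results and antitone in arguments. For example, with the same slash on both sides,

$$A\sqsubseteq_x B\quad\text{implies}\quad A|C\sqsubseteq_{3x}B|C\quad\text{and}\quad C|B\sqsubseteq_{3x}C|A.\tag{1}$$

No proper step produces an atomic type. Hence a proper chain ending in an atomic type is empty.

**Definition 6 (Expanded derivation).** Write $X,Y\Rightarrow R$ if $X=R|Y$ or $Y=R|X$. An *expanded derivation* is an unordered binary tree with a proper chain at each node. At an inner node whose chain starts with $R$, the chains of the daughters must end in types $X,Y$ with $X,Y\Rightarrow R$. It derives the last type at the root from the first types at the leaves.

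**Proposition 1.** *If $\Gamma\vdash C$ is derivable in NLP, there is an expanded derivation of $C$ on the tree $\Gamma$.*

*Proof.* We use induction on the proof. Axioms give empty chains, and the left rule grafts an application onto a leaf. For the right rule, the expanded derivation of $(\Gamma,A)\vdash R$ derives some $X$ from $\Gamma$, with $A\le Y$, $X,Y\Rightarrow Q$ and $Q\le R$. Either $X=Q|Y$, or $Y=Q|X$ and $X$ expands to $Q|Y$. In both cases $X\le Q|Y\le R|A$. ∎

Let $\mathrm{nf}(A)$ be obtained by flipping every slash to $/$ and then contracting, at positions of either sign, as long as possible. Contraction terminates. Its only critical overlap is $Y/(Y/(Y/Z))$, which gives $Y/Z$ in both ways. So $\mathrm{nf}$ is well defined and invariant under steps. It is a commutative form of the quasigroup interpretation of NL used by Foret [6].

**Proposition 2.** *If $X,Y\Rightarrow R$, then $\mathrm{nf}(X),\mathrm{nf}(Y)\Rightarrow\mathrm{nf}(R)$. Moreover $R|A\not\approx A$ for all $R$ and $A$.*

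*Proof.* Either $\mathrm{nf}(R|A)=\mathrm{nf}(R)/\mathrm{nf}(A)$, or there is a $Z$ with $\mathrm{nf}(A)=\mathrm{nf}(R)/Z$ and $\mathrm{nf}(R|A)=Z$. Both statements hold in both cases. ∎

The next proposition moves all steps off the functor of an application. It is a version of the normalization of NL derivations due to Buszkowski [3] and Kandulski [11], in which we keep track of costs and of the types used.

**Proposition 3.** *Suppose that we are given chains $X\le_x X'$ and $Y\le_y Y'$ with $X',Y'\Rightarrow Q$. After exchanging $X$ and $Y$ if necessary, $X=R|A$ and there are chains*

$$Y\le_{x+y}A\qquad\text{and}\qquad R\le_{(x+y)/3}Q.$$

*Every type in the two given chains can be built with slashes from the types in the two new chains.*

*Proof.* We maintain proper chains $\alpha$ from $X$ to $X'$, $\beta$ from $Y$ to $Y'$ and $\gamma$ from $R$ to $Q$, with $X',Y'\Rightarrow R$. Initially $\gamma$ is empty. By symmetry let $X'=R|Y'$. If $\alpha$ is empty, we stop. Otherwise we remove its last step $X''\to X'$ and proceed as follows.

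- If the step is in the result, then $X''=R''|Y'$. We put $R''\to R$ in front of $\gamma$.
- If it is in the argument, then $X''=R|Y''$. We append the proper step $Y'\to Y''$ to $\beta$.
- If it is a flip at the root, then $X'',Y'\Rightarrow R$ already.
- If it is an expansion at the root, then $Y'=R|X''$. Again $X'',Y'\Rightarrow R$, and $Y'$ becomes the functor.

In the second case the total length of $\alpha$ and $\beta$ is unchanged and the chain of the functor gets shorter. In the other cases the total length decreases. So the process stops.

The quantity $\mathrm{cost}(\alpha)+\mathrm{cost}(\beta)+3\,\mathrm{cost}(\gamma)$ never increases, which gives the bounds. At each move the only type that can disappear is $R|Y'$, while $R$ and $Y'$ remain. This gives the last statement. ∎

### 3.3 The Limit Lexicon

Let $\mathcal R$ be finite, and suppose that the structure languages of rigid $\mathcal R$-grammars have infinite elasticity, witnessed by structures $T_0,T_1,\dots$. Discard the words that occur in no $T_i$. We consider only $n$ large enough for every remaining word to occur in $T_0,\dots,T_{n-1}$.

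Take one unknown for each word and fresh copies of the rule variables at each node. The existence of derivations of $T_0,\dots,T_{n-1}$ is then a unification problem. As in [4, 10], its most general solution gives a rigid grammar $G_n$ whose instances are exactly the rigid grammars generating these structures. Hence $G_{n+1}=\theta_n(G_n)$ for a substitution $\theta_n$. Also $T_n\notin SL(G_n)$, since some instance of $G_n$ does not generate $T_n$.

Let $M$ be the direct limit of the algebra of types along the $\theta_n$. An element of $M$ is represented by a type at some stage $n$, and two representatives are identified when their images agree at a later stage. Any finitely many elements of $M$, with finitely many equations between them, lift to a common stage. Consequently, in $M$:

- the operators are injective and have disjoint ranges;
- no element is a proper subterm of itself.

An element may nevertheless have infinitely many subterms. Definitions 5 and 6 and Proposition 3 apply in $M$ unchanged. By lifting, $R|A\not\approx A$ also holds in $M$.

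Let $t_w\in M$ be the common image of the types $G_n(w)$. For each $i$, choose a derivation of $T_i$ in some $G_n$ and let $D_i$ be its image in $M$.

**Proposition 4.** *No finitely generated subalgebra of $M$ contains the types at all the nodes of all the $D_i$.*

*Proof.* Suppose that a finite set generates such a subalgebra. Let $h$ bound the heights of the terms in $\mathcal R$, and add to the set the subterms of its elements down to depth $h$, through all operators. The subalgebra $\mathcal B$ now generated also contains the values of all rule variables in the $D_i$.

Choose a minimal finite generating set $F$ of $\mathcal B$. No $g\in F$ equals $f(b_1,\dots,b_m)$ with all $b_j\in\mathcal B$. Indeed, $g$ could not occur in terms over $F$ expressing the $b_j$, since it is not a proper subterm of itself, so $g$ would be redundant. By induction, distinct terms over $F$ have distinct values. Thus $\mathcal B$ is an ordinary algebra of types with primitive types $F$, and $w\mapsto t_w$ is an ordinary rigid grammar $G$ generating every $T_i$.

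This $G$ is an instance of every $G_n$, but it has only finitely many generalizations up to renaming. So $SL(G_m)=SL(G_n)$ for some $m<n$. This is impossible, because $T_m$ belongs to $SL(G_n)$ and not to $SL(G_m)$. ∎

### 3.4 Strands

We now study chains in $M$, for a fixed finite set $E$. We follow subtypes along paths through a chain, an idea that comes from the graphs of Kelly and Mac Lane [12] and from Girard's geometry of interaction [8].

Taking arguments repeatedly displays a type as

$$R_0\,|\,(R_1\,|\,(R_2\,|\,\cdots)).$$

The positions reached through arguments only form its *main line*, which may be infinite. The occurrence $R_i$ is its *cell* of index $i$, with *content* $R_i$. The cell is positive if $i$ is even and negative otherwise. We picture the cells from left to right.

A step either changes the content of one cell or takes place on the main line. There, a flip leaves the cells alone, an expansion creates two adjacent cells, and a contraction deletes two adjacent cells. In the last two cases both cells contain the target. The other indices change by $0$ or $2$. So every cell has a lifetime in a chain, during which its sign is constant.

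**Definition 7 (Strand).** Given a chain from $A$ to $B$, traverse the lifetime of each positive cell forwards and that of each negative cell backwards. On reaching a step that deletes or creates the current cell, *turn* into the other cell deleted or created by that step. The resulting maximal paths and cycles are the *strands*. A turn is proper if its step is proper.

A strand that is not a cycle starts at a positive cell of $A$ or a negative cell of $B$. It ends at a negative cell of $A$ or a positive cell of $B$. Strands have two further properties.

**(S1)** *The successive contents along a strand form a chain. Each step of the original chain contributes at most one step to one strand, with the same target, the same properness, and at most a third of the cost.*

Indeed, turns preserve contents, and a step inside a cell has smaller depth relative to that cell. In a negative cell both the sign of the position and the direction of the step are reversed, so properness is preserved.

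**(S2)** *The cells of a chain can be linearly ordered, compatibly with their order in each type, so that every proper turn goes to the left.*

To obtain the order, keep deleted cells in the list and insert new cells as they are created. A proper expansion creates a positive cell followed by a negative one, and its turn goes from the negative to the positive cell. A proper contraction deletes a negative cell followed by a positive one, and its turn goes from the positive to the negative cell.

The first consequence is that application reduces costs. This holds even when the two applications disagree about which daughter is the functor.

**Proposition 5.** *Suppose that $V_1,V_2\Rightarrow V_0$ and $A_1,A_2\Rightarrow A_0$. If $V_1\sqsubseteq_xA_1$ and $V_2\sqsubseteq_yA_2$, then $V_0\sqsubseteq_{(x+y)/3}A_0$.*

*Proof.* Lift the two chains and the two applications to a common stage, so that there are finitely many cells.

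Say $V_1=V_0|V_2$, the other case being symmetric. Cell $i+1$ of $V_1$ and cell $i$ of $V_2$ have equal contents and opposite signs. So one is the end of a strand and the other is the start of a strand. Link them, for each $i$. Link the cells of $A_1$ and $A_2$ in the same way, according to their own application.

Exactly one start remains unlinked, with content $V_0$, and exactly one end, with content $A_0$. Follow strands and links from this start. No strand is repeated, since each start is linked to at most one end. We therefore reach the unlinked end. By (S1) the contents met form the required chain, which we map back into $M$. ∎

**Proposition 6.** *Let $x$ be an integer. If $A$ is complex and $A\sqsubseteq_xB$, then $\mathrm{res}(A)\sqsubseteq_{x/3}Y$, where $Y$ lies in $E$ or is the content of one of the first $2x+1$ cells of $B$.*

*Proof.* Follow the strand from the first cell of $A$. If it reaches an improper turn, stop there; the content is then in $E$. Otherwise, by (S2), it ends in its initial cell or to the left of it. No negative cell of $A$ lies there, so it ends at a cell of $B$. All earlier cells of $B$ were created by the chain, so there are at most $2x$ of them. Now apply (S1). ∎

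**Proposition 7.** *Let $U_0,U_1,\dots$ be complex elements of $M$ with $U_{i+1}=\mathrm{res}(U_i)$. For each $Z$ and $x$, only finitely many $i$ satisfy $U_i\sqsubseteq_xZ$.*

*Proof.* Costs are integers, so we use induction on the integer $x$. For $x=0$ it suffices that the $U_i$ are distinct. For $x>0$, Proposition 6 gives $U_{i+1}\sqsubseteq_{\lfloor x/3\rfloor}Y$, with $Y$ in a finite set independent of $i$. The induction hypothesis applies to each such $Y$. ∎

**Proposition 8.** *For all $A,B\in M$ and all $x$, only finitely many types occur in proper chains from $A$ to $B$ of cost at most $x$.*

*Proof.* We use induction on the integer $x$, the case $x=0$ being trivial. Such a chain has at most $x$ steps, each of depth less than $x$. Let $Z$ be the subtype of $A$ at depth $3x+1$ on the main line, or the final atomic type if the line is shorter. Each step moves $Z$ by at most two levels, so no step alters its interior. Every type in the chain therefore has the form

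$$R_0\,|\,(\cdots(R_{m-1}\,|\,Z)\cdots),\qquad m\le5x+1.$$

By (S2) no strand is a cycle. So each displayed cell lies on a strand whose two extremities are among the first $5x+1$ cells of $A$ or $B$. By (S1), its content occurs in a proper chain of cost at most $\lfloor x/3\rfloor$ between two members of a fixed finite set. By induction there are finitely many possible contents. There are also finitely many slashes. ∎

### 3.5 Finite Elasticity

Assume now that $\mathcal R$ is a finite set of branching non-associative rules, and keep the supposition and notation of section 3.3.

Fix an expanded derivation for each rule, by Proposition 1. Replace every rule instance in $D_i$ by the corresponding instance of this expansion, concatenating chains where two expansions meet. We obtain an expanded derivation of $s$ on an unordered binary tree $\tau_i$, whose leaves are labelled by words. The tree $\tau_i$ depends only on $T_i$.

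Since the rules are branching, at most two chains are concatenated at any node. Hence an integer $c\ge1$, independent of $i$, bounds the cost at every node.

We next define, from the leaves upwards, a type $P_\nu$ for each node $\nu$ and a proper chain $\pi_\nu$ of cost at most $3c$. This chain starts at $P_\nu$ and has the chain of $\nu$ as a final segment.

At a leaf labelled $w$, let $P_\nu=t_w$ and let $\pi_\nu$ be the chain of the leaf. At an inner node $\nu$, apply Proposition 3 to the chains $\pi$ of its daughters. It selects a *functor daughter* $\lambda$ and an *argument daughter* $\mu$, with

$$P_\lambda=P_\nu\,|\,A_\nu,\qquad P_\mu\le_{6c}A_\nu.\tag{2}$$

It also gives a chain of cost at most $2c$ from $P_\nu$ to the first type at $\nu$. We append the chain of $\nu$ to obtain $\pi_\nu$. We call the chain in (2) the *argument chain* of $\nu$. At a root, $\pi_\nu$ ends in $s$, so it is empty and $P_\nu=s$.

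Following functor daughters from $\nu$ leads to a leaf. Its word $w$ is the *head* of $\nu$, and the length $\ell$ of this path is the *level* of $\nu$. Thus $P_\nu=\mathrm{res}^\ell(t_w)$.

**Proposition 9.** *There are finite sets $E,\mathcal V\subseteq M$ and an integer $C\ge6c$ such that, in every instance of (2) in every $\tau_i$,*

$$V\sqsubseteq_CP_\lambda\quad\text{and}\quad V'\sqsubseteq_CA_\nu\qquad\text{for some }V,V'\in\mathcal V.$$

*Proof.* Regard $H_n=\mathrm{nf}(G_n)$ as a rigid AB grammar with the single slash $/$, its atomic types being taken as primitive. Say that such a grammar *accepts* an unordered tree of words if it derives $s$ on that tree by $\Rightarrow$ alone. This means that one of the finitely many orderings of the tree, labelled by FA throughout, is in its structure language. By (K1) and (K2), the sets of accepted trees have finite elasticity.

Expanding a derivation of $T_i$ in $G_n$ and applying Proposition 2 shows that $H_n$ accepts $\tau_i$ for $i<n$. It follows that some $H_N$ accepts every $\tau_i$. Otherwise we could choose $n_1\le i_1<n_2\le i_2<\cdots$ such that $H_{n_r}$ rejects $\tau_{i_r}$, which would give infinite elasticity.

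Fix a derivation of each $\tau_i$ in $H_N$, and map it from stage $N$ into $M$. Let $V_\nu$ be the resulting type at $\nu$. These types are images of subtypes of the lexicon of $H_N$, so they form a finite set $\mathcal V$.

For each word $w$, fix a chain from $H_N(w)$ to $G_N(w)$ and map it into $M$. Let $E$ be the set of targets of these finitely many chains, and let the integer $c_0$ bound their costs. Put $C=18c+c_0$.

Let $B_\mu=A_\nu$ when $\mu$ is the argument daughter of $\nu$, and let $B_\mu=P_\mu$ at all other nodes. Then $P_\mu\le_{6c}B_\mu$ at every node, and (2) gives $B_\lambda,B_\mu\Rightarrow P_\nu$. We claim that $V_\nu\sqsubseteq_CB_\nu$ at every node, which proves the proposition. At a leaf the cost is at most $c_0+6c$. At an inner node, induction and Proposition 5 give a cost of at most $2C/3+6c\le C$. ∎

**Proposition 10.** *The levels of the nodes of all the $\tau_i$ are bounded.*

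*Proof.* Suppose that nodes with head $w$ have unbounded levels. Then $U_i=\mathrm{res}^i(t_w)$ is complex for every $i$, so $w$ is not the head of a root. Going upwards from a node with head $w$, we thus reach an argument daughter with head $w$ and at least the same level.

Since the vocabulary is finite, some word $w'$ is the head of the functor sisters of such argument daughters at infinitely many levels $i$. Put $W_j=\mathrm{res}^j(t_{w'})$, and write $W_j=W_{j+1}|a_j$ when $W_j$ is complex. Let $J$ be the set of pairs $(i,j)$ of levels of these sisters. By (2),

$$U_i\le_{6c}a_j\qquad\text{for }(i,j)\in J.$$

By Proposition 7, each $j$ occurs with finitely many $i$. So $\min(i,j)$ is unbounded on $J$. In particular every $W_j$ is the type $P_\lambda$ of some functor daughter. Proposition 9 then gives, for every $j$,

$$V_j\sqsubseteq_CW_j,\qquad V'_j\sqsubseteq_Ca_j,\qquad\text{with }V_j,V'_j\in\mathcal V.$$

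*Step 1: a reduction valid for large indices.* Let $F$ consist of $E$ and the contents of the first $12C+1$ cells of each member of $\mathcal V$. By Proposition 7 there is an $i_*$ such that $U_i\sqsubseteq_{2C}Y$ fails for all $i\ge i_*$ and $Y\in F$. The cells of a type $Q|V$ are $Q$ followed by the cells of $V$. So Proposition 6 shows that, for $i\ge i_*$, $V\in\mathcal V$ and any $Q$,

$$U_i\sqsubseteq_{6C}Q|V\quad\text{implies}\quad U_{i+1}\sqsubseteq_{2C}Q.\tag{3}$$

*Step 2: the two sequences agree after each such pair.* Let $(i,j)\in J$ with $i\ge i_*$. One expansion and (1) give

$$U_i\ \le_C\ a_j\ \le_1\ W_{j+1}|(W_{j+1}|a_j)\ =\ W_{j+1}|W_j\ \sqsubseteq_{3C}\ W_{j+1}|V_j.$$

Hence $U_{i+1}\sqsubseteq_{2C}W_{j+1}$ by (3). Whenever $U_{i+m}\sqsubseteq_{2C}W_{j+m}$, we have

$$U_{i+m}\ \sqsubseteq_{2C}\ W_{j+m+1}|a_{j+m}\ \sqsubseteq_{3C}\ W_{j+m+1}|V'_{j+m},$$

and (3) gives $U_{i+m+1}\sqsubseteq_{2C}W_{j+m+1}$. On the other hand $U_i\approx a_j$, and $a_j\not\approx W_j$ by Proposition 2. Therefore

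$$U_i\not\approx W_j,\qquad U_{i+m}\approx W_{j+m}\quad\text{for all }m\ge1.\tag{4}$$

*Step 3: periodicity.* Fix one pair $(i_0,j_0)\in J$ with $i_0\ge i_*$. For $m\ge1$, let $\eta(m)$ be the common $\approx$-class of $U_{i_0+m}$ and $W_{j_0+m}$. Applying (4) to later pairs of $J$, we find $p,q$ with $\min(p,q)$ arbitrarily large such that

$$\eta(p)\ne\eta(q),\qquad\eta(p+m)=\eta(q+m)\quad\text{for all }m\ge1.$$

One such pair shows that $\eta$ is ultimately periodic, with some period $d\ge1$. For another pair, chosen inside the periodic part, we get $\eta(p)=\eta(p+d)=\eta(q+d)=\eta(q)$. This is a contradiction. ∎

**Theorem 1.** *Let $\mathcal R$ be a finite set of branching non-associative rules, and let the sentence type be atomic. For every finite vocabulary and every $k$, the structure languages and the string languages of $k$-valued $\mathcal R$-grammars have finite elasticity. Both classes are learnable by a computable learner.*

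*Proof.* Suppose that the rigid structure languages have infinite elasticity, and carry out the constructions above. By Proposition 10 there are finitely many types $P_\nu$, hence finitely many types $A_\nu$. By Proposition 8, finitely many types occur in the argument chains. Let $\mathcal B$ be the subalgebra generated by these types and $s$.

We show, from the roots downwards, that all types in $\pi_\nu$ lie in $\mathcal B$. At a root the only such type is $s$. By the last statement of Proposition 3, the types in the chains $\pi$ of the daughters of $\nu$ are built from those in $\pi_\nu$ and in the argument chain of $\nu$. This gives the induction step.

The type at each node of each $D_i$ occurs in some $\pi_\nu$, and so lies in $\mathcal B$. This contradicts Proposition 4. Hence the rigid structure languages have finite elasticity, over every finite vocabulary.

A $k$-valued grammar over $\Sigma$ is obtained from a rigid grammar over $\Sigma\times\{1,\dots,k\}$ by forgetting the indices. A structure has finitely many indexings, and a string is the yield of finitely many structures. So (K2) gives finite elasticity for both $k$-valued classes. Membership is uniformly decidable, and (W) gives the learners. ∎

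## 4 Application to Some Classes of $\mathcal R$-Grammars

### 4.1 Extensions of Classical Categorial Grammars

The following rules are branching and non-associative. The first three combine application with a type shift, such as those studied by Partee and Rooth [16].

| Operation | Rule |
|---|---|
| Raising of the result | $A/B,\ \ B\ \to\ C/(A\backslash C)$ |
| Argument lowering | $A/(C/(B\backslash C)),\ \ B\ \to\ A$ |
| Value raising of the argument | $A/(D\backslash(C/(B\backslash C))),\ \ D\backslash B\ \to\ A$ |
| Inversion | $B,\ \ A/B\ \to\ A$ |
| Exchange of complements | $(A/B)/C,\ \ B,\ \ C\ \to\ A$ |
| Application with agreement | $np(X),\ \ np(X)\backslash s\ \to\ s$ |

Theorem 1 applies to every finite set of instances of these rules, their mirror images, FA and BA. The first three are not flat in the sense of [14]. In the first, $C$ occurs in no premise and ranges over all types, whereas [14] treats raising by restricting it to finitely many categories compiled into the lexicon.

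### 4.2 Non-Associative Lambek Grammars

Let $\mathcal R_m$ be the set of binary NL-valid rules of size at most $m$, up to renaming. By the normalization of NL derivations [3, 11], each product-free NL grammar generates its whole string language with the rules of some $\mathcal R_m$.

For every $m$, Theorem 1 makes the $k$-valued $\mathcal R_m$-grammars learnable from strings. With the union of the $\mathcal R_m$ we obtain the NL languages, and even the rigid class is unlearnable [1]. So finiteness cannot be dropped. The positive result on strings in [2] assumes a bound on arity; here the corresponding bound is derived, in Proposition 10.

### 4.3 Unary Rules

The following limit point uses towers of raised types, in the spirit of [1], but needs only finitely many rules.

**Proposition 11.** *Let $\mathcal R$ consist of FA, BA and the NL-valid unary rules*

$$\begin{aligned}
\rho_0&:\ X\to Y/(X\backslash Y),\\
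\rho_1&:\ A\backslash X\to A\backslash(Y/(X\backslash Y)),\\
\rho_2&:\ A/(X\backslash B)\to A/((Y/(X\backslash Y))\backslash B).
\end{aligned}$$

*Rigid $\mathcal R$-grammars over three words are not learnable from strings.*

*Proof.* Take primitive types $e,p$ and put

$$Q_0=Z_0=p/(e\backslash p),\qquad Q_{i+1}=Q_i/(e\backslash Q_i),\qquad Z_{i+1}=Q_i/(Z_i\backslash Q_i).$$

Define the grammars

$$K_n:\ z\mapsto s/Z_n,\ \ y\mapsto Q_n,\ \ u\mapsto e\backslash e;\qquad K_*:\ z\mapsto s/e,\ \ y\mapsto e,\ \ u\mapsto e\backslash e.$$

Each $Q_i$ is a raising of $e$, so $\rho_1$ turns $e\backslash e$ into $e\backslash Q_i$. Hence $yu^j$ has type $Q_{n-j}$ in $K_n$ for $j\le n$. In the sequence $e,Z_0,Z_1,\dots$ each type is a raising of the previous one. So repeated use of $\rho_2$ turns $Q_i$ into $Z_i$, and repeated use of $\rho_0$ turns $Z_i$ into $Z_n$ for $i\le n$. Thus $zyu^j\in L(K_n)$ for $j\le n$.

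Conversely, normalize types by the rewriting rule $Y/(X\backslash Y)\to X$, which terminates and has no critical overlap. The unary rules preserve normal forms. As in Proposition 2, instances of FA and BA become instances of FA or BA. Any derivation in $K_n$ or $K_*$ therefore becomes an AB derivation in $K_*$, and has the bracketing $z((\cdots(yu)\cdots)u)$. In particular $L(K_*)=zyu^*$.

In a derivation in $K_n$, compute the types $P_\nu$ by Proposition 3, as in section 3.5. The word $u$ cannot be the functor of a $Q_i$, since $Q_i\le e$ is impossible. So $yu^j$ receives $Q_{n-j}$ for $j\le n$, and $yu^{n+1}$ would receive $p$. But the type of that constituent normalizes to $e$, and $p\not\approx e$. Hence $L(K_n)=\{zyu^j:j\le n\}$, and $L(K_*)$ is a limit point. ∎

### 4.4 Associativity

A single rule that needs associativity can destroy the conclusion of Theorem 1.

**Proposition 12.** *Let $\mathcal R$ consist of FA, BA and*

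$$\begin{aligned}
\sigma_1&:\ U/(V/A),\ \ V/(X/(A\backslash X))\ \to\ U,\\
\sigma_2&:\ U/V,\ \ V/((X/Y)/(A\backslash(X/Y)))\ \to\ U/(X/(A\backslash X)).
\end{aligned}$$

*The rule $\sigma_1$ is valid in NL and $\sigma_2$ is valid in L. Rigid $\mathcal R$-grammars over three words are not learnable from strings.*

*Proof.* The rule $\sigma_1$ follows from $A\vdash X/(A\backslash X)$. The rule $\sigma_2$ follows from composition and the L-valid sequent $X/(A\backslash X)\vdash(X/Y)/(A\backslash(X/Y))$.

Take primitive types $a,e,p$, and put $X_0=p$, $X_{i+1}=X_i/p$ and $Y_i=e/(X_i/(a\backslash X_i))$. Consider the lexicon

$$z\mapsto s/(e/a),\qquad u\mapsto e/e,\qquad y\mapsto Y_n.$$

The only rule instances with premises among $s$, $s/(e/a)$, $e/e$ and the $Y_i$ are

$$e/e,\ Y_{i+1}\to Y_i\qquad\text{and}\qquad s/(e/a),\ Y_i\to s.$$

So its language is $\{zu^jy:j\le n\}$. With the lexicon $z\mapsto s/e$, $u\mapsto e/e$, $y\mapsto e$, only FA applies and the language is $zu^*y$. This is a limit point. ∎

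## 5 Conclusion

Finite elasticity extends from AB grammars to every finite branching fragment of the product-free non-associative Lambek calculus, commutative or not. For these rules, Moreau's restriction on lexical types can be removed entirely. Learnability can be lost with infinitely many rules, with three unary rules, or with one associative rule.

Two questions remain open. Our argument is non-quantitative and gives no bound on the number of mind changes or on the running time of the learner. It also relies on the absence of a product connective, since strands follow the main line of a type, and we do not know whether Theorem 1 holds for NL with product.
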